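\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Huge \textbf{Transfers \& Distance Inertia}}

\vspace{0.75cm}

\textbf{Abstract}

\vspace{0.1cm}

Cheng, Johnson, McInnis, and Yee proved that a weighted unicyclic graph on $n$ vertices whose cycle is a triangle has distance inertia $(1,0,n-1)$. We give a short, self-contained proof. It rests on a one-line inequality that removes a vertex of the triangle in the same way as it removes a leaf. As a supplement, we find the inertia of every unicyclic graph with positive real weights.
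\end{center}

\vspace{0.5cm}

\noindent \textbf{Keywords/phrases:} distance matrices, inertia, strict negative type, unicyclic graphs, unipositive matrices, weighted trees

\section{Introduction}

Throughout, $G$ is a connected simple graph with vertices $1,\dots,n$, where $n\ge 2$, and with a positive real weight on each edge. Write $d_{ij}$ for the least total weight of a path joining $i$ and $j$, and $D=[d_{ij}]$ for the \textit{distance matrix} of $G$. The \textit{inertia} $(n_+,n_0,n_-)$ of $D$ counts its positive, zero, and negative eigenvalues with multiplicity.

The inertia of a tree is $(1,0,n-1)$. This is due to Graham and Pollak \cite{GP} for unit weights and to Bapat, Kirkland, and Neumann \cite{BKN} in general. Unweighted unicyclic graphs are also treated in \cite{BKN}, and unweighted cactus graphs by Zhang and Godsil \cite{ZG}. The main theorem of Cheng, Johnson, McInnis, and Yee \cite[Theorem 2.8]{CJMY} says that the inertia is again $(1,0,n-1)$ for a weighted unicyclic graph whose cycle is a triangle. Their proof builds a normal form under congruence and analyzes it with interlacing, Schur complements, and the Perron--Frobenius theorem.

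Two shorter proofs can be assembled from the literature. Both can be phrased in terms of \textit{strict negative type}, the property that $x^TDx<0$ for every nonzero $x$ whose entries sum to zero.
\begin{enumerate}
\item Hjorth, Lison\v{e}k, Markvorsen, and Thomassen \cite{HLMT} showed that trees and three-point metric spaces have this property. Kokkendorff showed that it survives gluing two spaces at a point; see S\'anchez \cite[Theorem 1.4 and Remark 1.5]{San}.
\item One can replace the triangle by a three-pointed star with the same distances, contracting an arm if its length is zero, and then apply a theorem on trees. The sum-of-squares formula of Doust and Weston \cite[Theorem 3.6]{DW} suffices, as does \cite[Lemma 3.4]{RSW}. Several proofs for tree metrics are collected in \cite[Appendix A]{BHKL}.
\end{enumerate}

Our proof also goes through strict negative type. Each route above uses one argument for the tree edges and another for the triangle, whereas we use a single inequality for both. We need no gluing theorem, auxiliary tree, or separate three-point computation, and no special case when an edge of the triangle is redundant. The only outside result used is the spectral theorem.

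\begin{rem}
Removing leaves is an old idea. For a leaf, our Lemma \ref{transfer} is an equality; it is then a special case of \cite[Lemma 4.4]{San} and a counterpart of the elimination of pendent vertices in \cite{CJMY}. The passage from strict negative type to inertia is also standard. The simplification offered here is to relax the leaf step to an inequality, which a choice of signs makes valid on the triangle too.
\end{rem}

\begin{defn}
Following \cite{CJMY}, we call $D$ \textbf{strongly unipositive} if its inertia is $(1,0,n-1)$. A vector $x\in\mathbb{R}^n$ is \textbf{balanced} if $\sum_i x_i=0$. We write
\[
Q(x)=\tfrac12\,x^TDx=\sum_{i<j}d_{ij}x_ix_j .
\]
\end{defn}

\section{Inertia using Transfers}

For distinct vertices $v$ and $u$, the \textit{transfer} from $v$ to $u$ adds $x_v$ to $x_u$ and then sets $x_v$ to zero. It takes balanced vectors to balanced vectors.

\begin{lmm}\label{transfer}
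\textbf{(Transfer Inequality)} Let $x$ be balanced, and let $y$ be obtained from $x$ by the transfer from $v$ to $u$. Suppose that each vertex $j\ne v$ satisfies
\begin{equation}\label{cond}
d_{vj}=d_{vu}+d_{uj}\qquad\text{or}\qquad x_vx_j\ge 0 .
\end{equation}
Then $Q(y)\ge Q(x)+d_{vu}x_v^2$.
\end{lmm}

\begin{proof}
The transfer replaces each term $d_{vj}x_vx_j$ of $Q(x)$ by $d_{uj}x_vx_j$. Hence
\[
Q(x)-Q(y)=\sum_{j\ne v}(d_{vj}-d_{uj})\,x_vx_j\;\le\;\sum_{j\ne v}d_{vu}\,x_vx_j=-d_{vu}x_v^2 .
\]
The inequality holds term by term, by \eqref{cond} and the triangle inequality $d_{vj}-d_{uj}\le d_{vu}$.
\end{proof}

The main result follows by transferring until nothing is left.

\begin{thm}\label{main}
Let $G$ be a weighted tree, or a weighted unicyclic graph whose cycle is a triangle. Then $Q(x)<0$ for every nonzero balanced $x$, and $D$ is strongly unipositive.
\end{thm}

\begin{proof}
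Start with a nonzero balanced vector. We empty the vertices one at a time by transfers satisfying \eqref{cond}. That condition is automatic for $j=u$ and for every $j$ already emptied.

As long as the graph has a leaf $v$, transfer from $v$ to its neighbor $u$ and delete $v$. Deleting leaves changes no distance between remaining vertices, and every path from $v$ to another remaining vertex passes through $u$, so \eqref{cond} holds.

We are left with a single vertex or with the triangle. Among any three real numbers, two have a nonnegative product, so we may name the vertices of the triangle $u,v,w$ in such a way that the current entries satisfy $x_vx_w\ge0$. Then \eqref{cond} holds for the transfer from $v$ to $u$, and after that for the transfer from $w$ to $u$.

The final vector is balanced and supported on one vertex, so it is zero. Some transfer therefore moved a nonzero amount. By Lemma \ref{transfer}, that transfer increased $Q$ and no transfer decreased it. Since $Q$ ended at $0$, it began negative.

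If $D$ had two nonnegative eigenvalues, then $Q$ would be nonnegative on the plane spanned by two corresponding orthogonal eigenvectors. This is impossible, since every plane through the origin contains a nonzero balanced vector. So at least $n-1$ eigenvalues are negative, and the last is positive because $D$ has trace zero.
\end{proof}

\section{Inertia of Arbitrarily Weighted Unicyclic Graphs}

The proof of the main theorem is now complete. For longer cycles, \cite[Section 3]{CJMY} gives partial results when the weights are rational. One further step, folding the cycle onto a path, gives the exact answer for all weights.

\begin{defn}
Let $G$ be unicyclic, with cycle $C$ of total weight $L$. An \textbf{antipodal pair} is an unordered pair of vertices of $C$ at distance $L/2$.
\end{defn}

The role of such pairs is known from \cite{HLMT}, where a finite subset of a sphere is shown to have strict negative type exactly when it contains at most one antipodal pair. The next theorem is the corresponding count of eigenvalues. Its proof does not use that result.

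\begin{thm}\label{general}
Let $G$ be a weighted unicyclic graph with $p$ antipodal pairs, and put $k=\max(p-1,0)$. Then $D$ has inertia $(1,k,n-1-k)$.
\end{thm}

\begin{proof}
Draw $C$ as a circle $S$ of circumference $L$, each edge being an arc whose length is its weight. The length $d_{st}$ of the shorter arc between $s,t\in S$ agrees with the distance in $G$ when $s$ and $t$ are vertices. If $s^*$ denotes the point opposite $s$, then
\begin{equation}\label{anti}
d_{ts}+d_{ts^*}=L/2\qquad\text{for all } s,t\in S.
\end{equation}

Write $e_s$ for the unit vector at $s$. Let $K$ be the space of balanced linear combinations of the vectors $e_v+e_{v^*}$, where $\{v,v^*\}$ runs over the antipodal pairs. These pairs are disjoint, so $\dim K=k$. If $j$ is any vertex and $r$ is the vertex of $C$ nearest to it, then \eqref{anti} gives $d_{jv}+d_{jv^*}=2d_{jr}+L/2$. This does not depend on the pair, so $K\subseteq\ker D$.

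We claim that $Q(x)\le0$ for every balanced $x$, with equality only if $x\in K$.

Suppose first that $x$ is supported on $C$. Regard $x$ as a finitely supported function on $S$, and define $Q$ on all such functions by the same formula as before. Choose $a\in S$ so that neither $a$ nor $a^*$ is a vertex. Let $B$ be the set of vertices in one of the two open half-circles between $a$ and $a^*$, and put
\[
z=\sum_{v\in B}x_v\,(e_v+e_{v^*}-e_a-e_{a^*}).
\]
By \eqref{anti}, $\sum_s d_{ts}z_s=0$ for every $t\in S$, so $Q(x)=Q(x-z)$. The vector $x-z$ is balanced and is supported on the complementary closed half-circle. Any finite subset of that half-circle has the distances of a weighted path, so Theorem \ref{main} gives $Q(x)\le0$, with equality only if $x=z$. In that case $x_s=x_{s^*}$ for all $s\in S$. As $x$ is supported on vertices, this means $x\in K$.

For a general balanced $x$, transfer from leaves as in Theorem \ref{main} until only $C$ remains. The resulting vector $x'$ satisfies $Q(x)\le Q(x')\le0$. If $Q(x)=0$, then no transfer moved a nonzero amount, so $x=x'\in K$. This proves the claim.

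Thus $Q$ is negative definite on a complement of $K$ in the space of balanced vectors. This complement has dimension $n-1-k$ and meets the span of the eigenvectors with nonnegative eigenvalues only in $0$, so $n_-\ge n-1-k$. Also $n_0\ge k$, and $n_+\ge1$ because $D$ is nonzero with trace zero. The three lower bounds sum to $n$, so each is an equality.
\end{proof}

\begin{rem}
If the weights on $C$ are rational, rescale $G$ so that they are coprime integers, with sum $L$. For odd $L$ we have $p=0$, so $D$ is strongly unipositive. For even $L$ we have $p\le L/2$, so $n_0\le L/2-1$. These are the conclusions of \cite[Theorems 3.5 and 3.6]{CJMY}, with parity read after the rescaling. The rescaling is necessary: the $4$-cycle with all weights $1/4$ has total weight $1$, but it has $p=2$ and its distance matrix is singular.
\end{rem}

\end{document}
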